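# When Is Honest Mining the Only Equilibrium Outcome? Sharp Thresholds for Blockchain Mining Games with Small Miners

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mining games of Kiayias, Koutsoupias, Kyropoulou and Tselekounis, honest mining is an equilibrium when no miner is large. We ask when it is the only equilibrium outcome. A fraction $\beta$ of the computational power follows the protocol. The rest belongs to small rational miners, each of whom maximizes the probability that his one block is paid. Rewards are fixed and there is no latency.

Suppose that blocks are paid at a finite depth $d$ and that honest miners break ties for the block seen first. We prove that if $\beta\ge 1/2$, then in every sequentially rational equilibrium every block extends the longest chain and is released at once. This holds even when miners can withhold or hide blocks, provided that they can count the mining phases. The bound is sharp: for $\beta<1/2$ and large $d$, some equilibrium gives the honest miners a share exponentially small in $d$. If phases cannot be counted, $\beta\ge0.57$ suffices for perfect Bayesian equilibria.

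When blocks must be released immediately, we also find the exact threshold for every tie-breaking parameter at $d=\infty$, and we treat one additional large strategic miner. Finally, for $\beta>1/2$ and finite $d$, uniqueness carries over to Markov perfect equilibria of the two original games with finitely many, sufficiently small, rational miners.

## 1 Introduction

Bitcoin [Nakamoto, 2008] asks each miner to extend the longest chain and to publish every block he finds. Nothing enforces this strategy, which is known as Frontier, so the ledger depends on the miners wanting to follow it.

Kiayias et al. [2016] formulated the miners' problem as a stochastic game. They proved that Frontier is a Nash equilibrium when no miner has more than $0.361$ of the power and blocks are released immediately, or more than $0.308$ when blocks can be withheld. A theorem of this kind says that a miner will comply if he expects all the others to comply. It does not say that he must expect this. Bonneau et al. [2015] distinguish *weak stability*, in which compliance is one equilibrium among several, from *strong stability*, in which it is the only one. Only the second lets us predict compliance from rationality.

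When all miners are strategic, other equilibria exist [Kroll et al., 2013; Biais et al., 2019]. Some miners, however, simply run the default software. In this work we determine how much power they need in order to leave small rational miners no alternative to Frontier.

### 1.1 The longest chain as a convention

A block earns its reward only if later miners build on it. A small miner therefore wants to join the branch that he expects others to join, whether or not it is the longest.

An honest majority does not obviously remove this coordination problem. Let the small miners have power $\alpha<1/2$, put $x=\alpha/(1-\alpha)$, and take $d=\infty$. Suppose a miner expects the other small miners to support his block indefinitely if he forks the tip, and to attack it indefinitely if he extends the tip. By gambler's ruin, forking pays $x$ and extending pays $1-x^2$. For $\alpha>0.382$ he prefers to fork. To exclude forks, we must show that no expectations supporting them are consistent with the rationality of the later miners.

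### 1.2 Our results

Throughout, $\beta$ is the honest power, $\alpha$ is the power of the small miners, and $d$ is the depth at which blocks are paid. Rewards are fixed and there is no latency. Equilibria are sequentially rational. Except in the last item, strategies may be randomized and depend on the entire history. Honest miners break ties for the block seen first unless we say otherwise.

* **Half of the power suffices** (Theorem 3, the main result). For every finite $d$ and $\alpha\le1/2$, every equilibrium produces a single chain with no withheld block. This holds in the immediate-release and strategic-release games. It also holds with incomplete information, where withheld blocks are hidden but miners can count phases.
* **No smaller constant suffices** (Theorem 4). For $\alpha>1/2$ and large $d$, each of these three games has an equilibrium in which the honest miners receive a fraction $e^{-\Omega(d)}$ of the payments.
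* **Phases that cannot be counted** (Theorem 5). For finite $d$ and $\alpha\le0.43$, the outcome is unique even if miners cannot tell when a hidden block has been found, provided that beliefs obey Bayes' rule on the equilibrium path.
* **Tie-breaking** (Theorems 1 and 2). Suppose that honest miners take the later of two tied blocks with probability $\gamma$. In the immediate-release game with $d=\infty$, the outcome is unique exactly when $\alpha<(1-\gamma)/(2-\gamma)$. Uniform tie-breaking thus lowers the threshold from $1/2$ to $1/3$.
* **A large miner** (Corollary 1). In the immediate-release game, add a strategic miner of power $\zeta<2-1/\beta$. In every equilibrium the small miners follow Frontier and the large miner earns exactly $\zeta$. For $\beta=0.6$ this covers every $\zeta<1/3$.
* **Finitely many miners** (Theorem 6). For finite $d$ and $\alpha<1/2$, uniqueness holds for Markov perfect equilibria of the two games of Kiayias et al., with their long-run share utility, once every rational miner is small enough in terms of $\alpha$ and $d$.

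The proofs examine the deepest fork that any small miner is ever willing to join. Nobody will support that fork once it falls further behind, and this makes joining it worse than extending the tip. Withheld blocks break this comparison, because they make the tip less safe. We restore it by backward induction on the age of the fork, which is bounded when $d$ is finite.

**Open problems:** We do not know whether $0.43$ can be raised to $1/2$. Our uniqueness results with withholding cover neither $d=\infty$ nor large miners. The admissible miner size in Theorem 6 is exponentially small in $d$, so that theorem justifies the small-miner model only qualitatively.

### 1.3 Related work

The closest work is Kiayias et al. [2016]. We use their two games, their payment rule and their potential, and our Lemma 2 refines their gambler's-ruin bound. Eyal and Sirer [2014] discovered selfish mining and proposed uniform tie-breaking as a defense. Sapirshtein et al. [2016] and Sakurai et al. [2026] sharpened the threshold at which a deviation from honest mining becomes profitable. These results concern weak stability.

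Kroll et al. [2013] observed that the longest chain is one of many equilibrium conventions, and Biais et al. [2019] constructed equilibria with forks. Mueller-Frank et al. [2026] proved that a fair single chain is an equilibrium outcome whenever every miner has less than half of the power. They also showed that their game generically has an equilibrium in which one miner takes everything. Georghiades et al. [2026] show that the longest-chain rule is a mean field equilibrium and that it is uniquely optimal for efficiency. We know of no earlier result that excludes all other equilibrium outcomes in these games.

Several ingredients come from elsewhere. Miners who care only about their current block appear in Carlsten et al. [2016] and Koutsoupias et al. [2019]. Mixing honest, rational and arbitrary participants follows Aiyer et al. [2005]. The punishments in our forking equilibria are feather forks [Miller, 2013]. The block-by-block accounting in Corollary 1 resembles that of Mueller-Frank et al. Arguing from the most extreme surviving action is familiar from equilibrium selection in coordination games [Carlsson and van Damme, 1993; Frankel and Pauzner, 2000], although we use no payoff noise.

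## 2 The Mining Game with Small Miners and its Variants

The game has three parameters:

* the honest power $\beta>0$;
* the power $\alpha>0$ of the small miners, with $\alpha+\beta=1$ except in Section 3;
* the payment depth $d\in\{1,2,\dots,\infty\}$.

**Definition 1 (State).** A state is a rooted tree of labeled blocks, each released or withheld. We write $h(v)$ for the height of $v$, and $T(v)$ for the set consisting of $v$ and its present and future descendants. Let $H$ be the largest height of a released block. The released blocks of height $H$ form the *frontier*. A *record* is a block that was the first to be released at its height. The *leader* is the latest record. Initially there is only the genesis block, a record of height $0$.

**Definition 2 (Payments).** For finite $d$ and $k\ge1$, the release of a record at height $k+d$ pays its ancestor at height $k$. The last paid block (initially the genesis) and its descendants are *live*, and all other blocks are discarded. For $d=\infty$ all blocks are live, and $v$ is paid if all but finitely many records lie in $T(v)$.

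The game proceeds in phases. Independently of the past, the winner of a phase is honest with probability $\beta$ and small with probability $\alpha$. The winner attaches a new block to a live released block and decides whether to release it at once. The holders of withheld live blocks then decide, in a fixed order, whether to release them. Choosing the parent after the draw is a convenience, since the choice matters only in the event of winning.

**Definition 3 (Frontier).** A winner follows Frontier if he mines on a frontier block and releases at once. Honest miners do so and, except in Section 3, always choose the leader. A strategy profile has the *Frontier outcome* if with probability one every winner follows Frontier. The tree is then a path and every mined block is paid.

**Definition 4 (Small miners).** Each phase has its own small miner, whose utility is the probability that his block is paid. His block is labeled with the phase number, and honest blocks are labeled as honest.

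Our uniqueness proofs for small miners do not depend on labels being visible. We consider three variants.

* **Immediate release.** Blocks cannot be withheld.
* **Strategic release.** Blocks can be withheld, and everyone sees the whole tree.
* **Hidden release.** Miners know the current phase number and see the releases of each phase. They may receive arbitrary further signals about the past, or none.

**Definition 5 (Equilibrium).** A profile is an equilibrium if, at each of his information sets, on or off the path of play, every small miner's strategy is optimal under some belief over the histories in that set.

In the first two variants this is subgame perfection. In the third it includes all perfect Bayesian equilibria. An equilibrium always exists: let every small miner mine on the leader and release at his first opportunity. Then a block that can become a record when its owner moves is paid with certainty, and no small miner ever builds on any other block.

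An *attack* is the choice of a parent $v$ below the frontier, and its *depth* is $H-h(v)\ge1$. A *side* is a set of the form $T(v)$ or the complement of such a set. A new block belongs to a side exactly when its parent does. The *gap* of a side $X$ is

$$D=H-\max\{h(v): v\in X \text{ live, released or not}\},$$

with $D=\infty$ if $X$ has no live block. The side *overtakes* when one of its blocks is mined above the current frontier. At that moment we set $D=-1$ and stop following it.

**Lemma 1.** *Let $X$ be a side that does not contain the leader and has gap $D\ge0$.*

1. *Until $X$ overtakes, each record increases $D$ by at least one, and other releases leave $D$ unchanged.*
2. *Mining a block reduces $D$ by at most one. If $D\ge1$, a reduction requires an attack of depth exactly $D$ on a parent in $X$.*
3. *If $X=T(z)$ with $z$ not yet paid, then $z$ is paid only if $X$ overtakes. If $X$ is the complement of $T(y)$ for the leader $y$, then $y$ is almost surely paid unless $X$ overtakes.*

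*Proof.* Until $X$ overtakes, it has no live block above the frontier, so all new records lie outside it. Discarding blocks cannot reduce the gap. This gives (1). The largest height in $X$ grows only when a highest block of $X$ receives a child, which gives (2). Part (3) follows from Definition 2, since the honest miners produce infinitely many records. ∎

## 3 The Immediate-Release Game

In this section the model is more general in two ways. First, an honest miner may choose a frontier block other than the leader, each such block with probability at most $\gamma$. Bitcoin's rule has $\gamma=0$, and uniform tie-breaking has $\gamma=1/2$. Second, a third group of miners, of power $\zeta\ge0$, follows an arbitrary immediate-release strategy. We write $\omega=\alpha+\zeta=1-\beta$.

### 3.1 Frontier is the only outcome when $\alpha<(1-\gamma)/(2-\gamma)$ and $\zeta=0$

**Theorem 1.** *Consider the immediate-release game with any $d\le\infty$, and suppose that*

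$$\omega(\omega+\beta\gamma)<\beta(1-\gamma)(\beta-\zeta).\tag{1}$$

*Whatever the strategy of the third group, in every equilibrium the small miners follow Frontier after every history. For $\zeta=0$, condition (1) is equivalent to $\alpha<(1-\gamma)/(2-\gamma)$.*

Put

$$x=\frac\omega\beta,\qquad \xi=\frac\zeta\beta,\qquad \kappa=\frac{\beta(1-\gamma)}{\omega+\beta\gamma}.$$

Condition (1) implies $\xi\le x<1$ and can be written as $x/(1-\xi)<\kappa$. For $L\in\{0,1,\dots,\infty\}$, define weights by $\Delta_0=\kappa$, $\Delta_1=1$ and

$$\Delta_{j+1}=\begin{cases}x\Delta_j,&1\le j\le L,\\ \xi\Delta_j,&j>L.\end{cases}$$

Let $Z=\sum_{j\ge0}\Delta_j$ and $f_L(D)=Z^{-1}\sum_{j>D}\Delta_j$. Note that $f_L(-1)=1$.

**Lemma 2.** *Suppose that no small miner attacks at depth greater than $L$. Let $X$ be a side with gap $D\ge 0$ that contains at most one frontier block and does not contain the leader. Then $X$ overtakes with probability at most $f_L(D)$.*

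*Proof.* Count $X$ as having overtaken also when a miner who is not honest wins a phase that starts with gap $0$. This only increases the probability to be bounded. Before that time, $X$ never has two frontier blocks. By Lemma 1, in one phase the gap falls by one with probability at most $u_D$ and rises with probability at least $v_D$, where

$$(u_D,v_D)=\begin{cases}(\omega+\beta\gamma,\ \beta(1-\gamma)),&D=0,\\ (\omega,\ \beta),&1\le D\le L,\\ (\zeta,\ \beta),&D>L.\end{cases}$$

The expected change of $f_L(D)$ is at most $(u_D\Delta_D-v_D\Delta_{D+1})/Z=0$. So $f_L(D)$ is a nonnegative supermartingale that equals $1$ on overtaking. ∎

*Proof of Theorem 1.* Fix an equilibrium. Let $L$ be the supremum of the depths of attacks that small miners choose with positive probability after some history, with $L=0$ if there are none.

A miner who mines a block $y$ on the leader leaves the complement of $T(y)$ with gap at least $1$. By Lemmas 1 and 2 he earns at least

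$$1-f_L(1)=(\kappa+1)/Z.$$

An attack of depth $D$ creates a block $z$ for which $T(z)$ has gap $D-1$, so it earns at most $f_L(D-1)$. Since $f_\infty(D-1)\to0$ as $D\to\infty$, the supremum $L$ is finite. If $L\ge1$, some miner attacks at depth $L$ and earns at most

$$f_L(L-1)=\frac{x^{L-1}}Z\Big(1+\frac x{1-\xi}\Big)<\frac{1+\kappa}Z .$$

This contradicts optimality, so $L=0$.

For $\zeta=0$ we have $\alpha+\beta=1$, and (1) simplifies to $\alpha<\beta(1-\gamma)$, which is the stated bound. ∎

Kiayias et al. study one large miner under the assumption that everybody else is honest. Theorem 1 lets us replace part of that assumption by rationality. Let $g_k$ be the expected number of the large miner's paid blocks at heights up to $k$. His utility is $\liminf_k g_k/k$.

**Corollary 1.** *In the immediate-release game with $\gamma=0$, let the third group be one strategic miner of power $\zeta<2-1/\beta$. In every equilibrium in which he also plays a best response, the small miners follow Frontier, his utility is $\zeta$, and the expected number of non-records mined before the frontier reaches height $k$ is $o(k)$.*

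*Proof.* For $\gamma=0$, condition (1) is equivalent to $\zeta<2-1/\beta$. Hence the small miners follow Frontier after every history, and the large miner can secure $\zeta$ by doing the same.

Consider any strategy of his. All non-records are his blocks, and by Lemma 2 each is paid with probability at most $f_0(0)=\omega/(1-\zeta)$. We have $1-\zeta>\omega/\beta$ and $1-\zeta\ge\beta$, so $(1-\zeta)^2>\omega$. Therefore $c=1-\zeta-f_0(0)$ is positive.

Let $N_k$ be the expected number of non-records mined before height $k$ is reached. The expected number of phases until then is $k+N_k\le k/\beta$. By Wald's identity he mines $\zeta(k+N_k)-N_k$ records in these phases, in expectation.

A later block of height at most $k$, mined while $H=k+i$, is paid with probability at most $f_0(i)\le\xi^i$. The frontier stays at each height for at most $1/\beta$ phases in expectation, so such blocks contribute $O(1)$. Thus

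$$g_k\le\zeta(k+N_k)-N_k+f_0(0)N_k+O(1)=\zeta k-cN_k+O(1).$$

A best response therefore has utility $\zeta$ and satisfies $N_k=o(k)$. ∎

### 3.2 Upper bound

**Theorem 2.** *Let $d=\infty$ and $\zeta=0$. Suppose that when the frontier has exactly two blocks, honest miners choose the later one with probability exactly $\gamma$. If $\alpha\ge(1-\gamma)/(2-\gamma)$, the immediate-release game has an equilibrium in which forks occur.*

*Proof.* We keep a marked block $c$ of height $H$ or $H-1$, initially the genesis. A small miner *complies* if he mines on $c$, and the profile asks everyone to comply. The mark moves as follows.

* After a complying block, it moves to that block.
* After a noncomplying record by a small miner, it moves to the parent of that record.
* After any other noncomplying block by a small miner, it moves to the leader.
* After an honest block that leaves $c$ two levels below the frontier, it moves to the leader.

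If $h(c)=H$, complying earns $1$, because all later blocks descend from the new one.

If $h(c)=H-1$, the last block was a record, so complying creates a two-way tie. The new block is safe if the next block is its child. If the rival is extended instead, one small block restores the tie and one more honest block ends the race. Hence complying earns $\pi$, where

$$\pi=\alpha+\beta\gamma+\alpha\beta(1-\gamma)\pi .$$

A noncomplying record is lost exactly when the next miner is small and wins the resulting tie, so it earns $1-\alpha\pi$. A noncomplying non-record needs the next block to be an honest child of it, so it earns at most $\beta\gamma\le\pi$.

The profile is therefore an equilibrium if $(1+\alpha)\pi\ge1$. Substituting for $\pi$ turns this into $2\alpha+\beta\gamma\ge1$, which is the hypothesis. A fork occurs, for example, when the first block is honest and the second is small. ∎

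## 4 The Strategic-Release and Hidden-Release Games

From now on $\gamma=\zeta=0$ and $d$ is finite.

### 4.1 Frontier is the only outcome when $\alpha\le1/2$

**Theorem 3.** *Let $d$ be finite and $\alpha\le1/2$. In the immediate-release, strategic-release and hidden-release games with small miners, every equilibrium has the Frontier outcome.*

The proof of Theorem 1 is not enough here. A miner who extends the leader may find his block tied at once by a withheld block, which roughly halves his guarantee. We use two further observations. Preparing such a block takes a phase, and a fork cannot be supported forever when $d$ is finite.

For the first, define the *flag* $s$. It is set to $1$ whenever a block is mined and reset to $0$ whenever a record is released. Initially $s=0$. At the start of any later phase, $s=0$ exactly when the previous phase produced a record, so the winner knows $s$ in all three games. Since only released blocks can be parents,

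$$\text{every live block has height at most } H+s.\tag{2}$$

The *level* of an attack is its depth minus the value of $s$ at the start of the phase.

For the second, define the *age* of an attack on a parent $v$ as $H-h(u)$, where $u$ is the last block common to the paths from the genesis to $v$ and to the leader. Both paths contain the last paid block, so depth and age are at most $d$. The winner knows the level and the age of each of his possible attacks.

For an integer $\ell\ge0$ we use the potential

$$\Phi_\ell(D,s)=\frac1{3\ell+7}\cdot\begin{cases}3(\ell-D)+4,&-1\le D\le\ell,\\ 1+s,&D=\ell+1,\\ 0,&D\ge\ell+2.\end{cases}$$

It equals $1$ at $D=-1$ and is nonincreasing in $D$. For $D\ge0$ it satisfies

$$\Phi_\ell(D+1,0)\le\Phi_\ell(D,s),\tag{3}$$

$$\Phi_\ell(D+1,0)\le\Phi_{\ell-1}(D,s)\qquad(\ell\ge1).\tag{4}$$

To see (4), note that $\Phi_\ell(D+1,0)$ and $\Phi_{\ell-1}(D,0)$ have the same numerator.

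**Lemma 3.** *Let $\alpha\le1/2$, and let $X$ be a side that does not contain the leader and has gap $D\ge0$. As long as every attack that reduces the gap has level at most $\ell$, the process $\Phi_\ell(D,s)$ is a supermartingale, whatever the release decisions.*

*Proof.* By Lemma 1 and (3), releases never increase the potential. After an honest block, the potential is at most $\Phi_\ell(D+1,0)$.

A small miner can reduce the gap only if $D\le\ell+s$. After his block is mined, the potential is therefore at most

$$B=\begin{cases}\Phi_\ell(D-1,1),&D\le\ell+s,\\ \Phi_\ell(D,1),&\text{otherwise.}\end{cases}$$

The numerators, over $3\ell+7$, are as follows.

| Case | $B$ | $\Phi_\ell(D+1,0)$ | $\Phi_\ell(D,s)$ |
|---|---|---|---|
| $0\le D\le\ell$ | $3(\ell-D)+7$ | $3(\ell-D)+1$ | $3(\ell-D)+4$ |
| $D=\ell+1,\ s=1$ | $4$ | $0$ | $2$ |
| $D=\ell+1,\ s=0$ | $2$ | $0$ | $1$ |
| $D\ge\ell+2$ | $0$ | $0$ | $0$ |

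In each row the last entry is the average of the other two, and $B$ is the largest. Since $\alpha\le1/2$, we get $\alpha B+\beta\Phi_\ell(D+1,0)\le\Phi_\ell(D,s)$. ∎

Fix a strategy profile. Call an attack *used* if a small miner chooses it with positive probability after some history. Let $L$ be the largest level of a used attack, with $L=0$ if there is none. If $L\ge1$, call a used attack *extreme* if it has level $L$ and the largest age among the used attacks of level $L$. An extreme attack exists because ages are at most $d$.

**Lemma 4.** *Let $\alpha\le1/2$. Consider any history at which a small miner has won a phase with flag $s$, and suppose that all later winners follow the profile.*

(a) *If he mines on the leader and releases at once, his block is paid with probability at least $(2-s)\dfrac3{3L+7}$.*

(b) *If $L\ge1$ and he makes an extreme attack, his block is paid with probability at most $(2-s)\dfrac2{3L+4}$.*

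(c) *If $L=0$, $s=0$ and he does not follow Frontier, his block is paid with probability at most $11/14$.*

*Proof.* (a) His block $y$ becomes the leader and the flag becomes $0$. By (2), the complement of $T(y)$ has gap at least $1-s$. By Lemmas 1 and 3, $y$ is paid with probability at least $1-\Phi_L(1-s,0)=(6-3s)/(3L+7)$.

(b) Let $z$ be his block, let $m$ be the age of the attack, and let $y_0$ be the current leader, of height $H_0$. Just after $z$ is mined, the side $T(z)$ has gap $L+s-1$ and the flag is $1$. Call a later record a *switch* if it is not a child of the preceding leader.

**Claim.** *Before the first switch, every attack that reduces the gap of $T(z)$ has level at most $L-1$.*

Suppose first that no record has appeared since $z$ was mined. Then the gap is at most $L$ and the flag is $1$. By Lemma 1, an attack that reduces the gap has depth at most $L$, and so level at most $L-1$.

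Suppose instead that records have appeared, none of them a switch. The leader then descends from $y_0$, and $H>H_0$. Neither of $z$ and $y_0$ descends from the other. So the path to any parent in $T(z)$ leaves the path to the leader at the block where the path to $z$ left the path to $y_0$. An attack on such a parent has age $m+H-H_0>m$. By the choice of $L$ and $m$, its level is at most $L-1$. This proves the claim.

Now follow $\Phi_{L-1}$ until the first switch, and $\Phi_L$ from then on. By the claim and Lemma 3, this process is a supermartingale before the switch, and by Lemma 3 it is one afterwards. Honest blocks are never switches. The switch is therefore the release of a small miner's block, and by Lemma 1 and (4) the process does not increase at that release. Hence $T(z)$ overtakes with probability at most

$$\Phi_{L-1}(L+s-1,1)=\frac{4-2s}{3L+4}.$$

(c) If he attacks, the side rooted at his block has gap at least $0$, and the block is paid with probability at most $\Phi_0(0,1)=4/7$.

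Otherwise he mines a block $w$ on the frontier and withholds it. With probability $\beta$ the next winner is honest and releases a record of the same height before $w$ can be released. Then $T(w)$ has gap at least $0$. So $w$ is paid with probability at most $\alpha+4\beta/7\le11/14$. ∎

*Proof of Theorem 3.* Apply Lemma 4 to an equilibrium. Its bounds hold for each history separately, and the winner knows the flag, the level and the age. The bounds therefore hold under any belief.

For $L\ge1$ we have

$$\frac2{3L+4}<\frac3{3L+7}.\tag{5}$$

By (a) and (b), a miner who makes an extreme attack would do strictly better by extending the leader. Hence $L=0$.

Now let a small miner win a phase with $s=0$. By (a) he can earn at least $6/7$, and by (c) any move other than Frontier earns at most $11/14$. So he follows Frontier. His block is a record, as an honest block would be, and the next phase again starts with $s=0$. The first phase starts with $s=0$, and the theorem follows by induction. ∎

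### 4.2 Upper bound

**Theorem 4.** *For every $\alpha\in(1/2,1)$ there is $\theta>0$ such that, for all sufficiently large finite $d$, each of the three games has an equilibrium in which the long-run fraction of the payments going to honest miners is almost surely at most $e^{-\theta d}$.*

The small miners cannot simply ignore all honest blocks, since supporting a fork that is about to be discarded need not be rational. We let them give up along a line in the plane of branch lengths.

*Proof.* Fix $\lambda$ with $1<\lambda<\alpha/\beta$. The function $\alpha r+\beta r^{-\lambda}$ equals $1$ at $r=1$ and has positive derivative there. So we can fix $r\in(0,1)$ with $\alpha r+\beta r^{-\lambda}\le1$. Put $q=r^{(\lambda-1)(d-1)}$, and take $d$ so large that $q\le1-r$.

We keep a base block $e$ and a marked block $c$, with both $c$ and the leader in $T(e)$. Let

$$a=h(c)-h(e),\qquad b=H-h(e),\qquad S=a-(d-1)+\lambda(d-b).$$

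To *restart* means to set $e$ and $c$ equal to the leader. The game begins with a restart. A small winner *complies* if he mines on $c$ and releases at once. The profile asks winners to comply and holders to release at their first opportunity. At the end of each phase we update as follows.

1. If the winner is honest, $b$ has grown by one. If now $S<0$, the round is *lost* and we restart.
2. If the winner is small and complies, his block becomes $c$. If it is a record, the round is *won* and we restart.
3. If the winner is small and does not comply, we restart, unless the phase produced a record $y$. In that case we set $e$ and $c$ equal to the parent of $y$, so that $(a,b)=(0,1)$.

These rules use only released blocks and their labels. At the start of every phase, $a\le b$ and $S\ge0$. If $b$ reaches $d+1$ under rule 1, then $a\le d$ and $S\le1-\lambda<0$. So the round is lost by the time $c$ could be discarded, and the prescribed move is always available.

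A withheld block above the frontier can survive to the start of a phase only after a restart under rule 3. In that situation an honest or complying winner releases a record before its holder moves. Withheld blocks therefore do not interfere with play under the profile.

Under the profile, $S$ rises by $1$ with probability $\alpha$ and falls by $\lambda$ with probability $\beta$ until the round ends. Hence $r^S$ is a supermartingale, and the round is lost with probability at most $r^S$. After a restart, all later blocks descend from the leader.

We compare the options after an arbitrary history.

* A complying record is paid with certainty.
* Any other complying block leaves $S\ge1$ and is paid if the round is won. It earns at least $1-r$.
* A noncomplying record leads to $(a,b)=(0,1)$ and is paid only if that round is lost. It earns at most $q\le1-r$.
* A noncomplying block that is not a record by the end of the phase is never built upon, and earns $0$.

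So complying is optimal for winners. Releasing is optimal for holders, since waiting earns $0$. These comparisons hold history by history, and the profile is an equilibrium of all three games.

On the path of play, the rounds are independent and identically distributed. Each adds at least one block to the paid chain. Honest blocks are added only in a lost round, which has probability at most $q$ and adds at most $d+1$ of them. By the law of large numbers, the honest fraction is at most $(d+1)q$. ∎

### 4.3 When phases cannot be counted

In real time, silence does not reveal whether a hidden block has been found. To model this, divide time into ticks and let each tick have a winner with probability $\rho\in(0,1]$, independently. Holders may release in any tick. Miners know the tick number and the history of releases, and may receive arbitrary further signals about the past.

**Theorem 5.** *Let $d$ be finite, and suppose that $x=\alpha/\beta$ satisfies $x^2+x^3<1$, which holds for $\alpha\le0.43$. For every $\rho$, every equilibrium whose beliefs obey Bayes' rule on the path of play has the Frontier outcome.*

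*Proof.* We drop the flag and use depth in place of level. Define

$$F_\ell(D)=\frac{x^{D+1}-x^{\ell+2}}{1-x^{\ell+2}}\quad(-1\le D\le\ell+1),\qquad F_\ell(D)=0\quad(D>\ell+1).$$

This function is nonincreasing, and $\alpha F_\ell(D-1)+\beta F_\ell(D+1)=F_\ell(D)$ for $0\le D\le\ell$. By Lemma 1, it is a supermartingale as long as the attacks that reduce the gap have depth at most $\ell$. It also satisfies $F_\ell(D+1)\le F_{\ell-1}(D)$, the analogue of (4).

Let $L$ be the largest depth of a used attack, and suppose that $L\ge1$. Take a used attack of depth $L$ and largest age, with block $z$. Until the next record, the gap of $T(z)$ is at most $L-1$. From then until the first switch, attacks on parents in $T(z)$ have larger age, and so have depth at most $L-1$. As in Lemma 4(b), we follow $F_{L-1}$ before the first switch and $F_L$ afterwards. The attack earns at most

$$F_{L-1}(L-1)=\frac{x^L(1-x)}{1-x^{L+1}}.$$

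Extending the leader and releasing leaves the rest of the tree with gap at least $0$. This earns at least $1-F_L(0)=(1-x)/(1-x^{L+2})$. The ratio of the first bound to the second is

$$x^L\Big(1+\frac{x^{L+1}}{1+x+\dots+x^L}\Big)\le x\Big(1+\frac{x^2}{1+x}\Big)=\frac{x+x^2+x^3}{1+x}<1.$$

This contradicts optimality, so no attack is used.

Suppose inductively that, with probability one, everyone has followed Frontier before a given tick. By Bayes' rule, a small winner of that tick is sure that no block is hidden. Extending the leader and releasing earns $1-F_0(1)=1$. If he withholds, an honest record arrives in the next tick with probability $\rho\beta$, after which he earns at most $F_0(0)=\alpha<1$. So he follows Frontier. ∎

## 5 The Game with Finitely Many Miners

We return to the setting of Kiayias et al. There are finitely many rational miners, with powers $p_i\le p$ that sum to $\alpha<1/2$. The honest miners share one label. The game is immediate-release or strategic-release with finite $d$, and in the latter a miner may also extend his own withheld blocks. Miners now have earlier blocks at stake and care about future ones.

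Strategies are stationary: they depend on the live tree, with its labels, release status and leader. The *base state* is a path of $d+1$ honest blocks. Let $g_i$ be miner $i$'s long-run fraction of the payments. The *value* of one of his decisions is

$$\mathbb E\big[\,\text{payments to } i\ -\ g_i\cdot\text{all payments}\,\big],$$

counted from that decision until the base state is next reached. This is the potential of Kiayias et al. for the long-run share utility. A stationary profile is a *Markov perfect equilibrium* if, in every state, every decision taken with positive probability has maximum value.

**Theorem 6.** *For every $\alpha<1/2$ and finite $d$ there is $p_0>0$ such that, if $p\le p_0$, every Markov perfect equilibrium of the immediate-release or strategic-release game has the Frontier outcome.*

**Lemma 5.** *There is a constant $C=C(\alpha,d)$ with the following property. Suppose that just after winner $i$ mines, no live block has height above $H+1$. Then the value of his decision is within $Cp$ of the expected number of his unpaid live blocks, including the new one, that are eventually paid.*

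*Proof.* Let the *lead* be the largest height of a live block minus $H$. A rational block raises the lead by at most one. An honest block lowers it if it is positive, and releases do not raise it. The lead is thus dominated by a reflected random walk with drift $\alpha-\beta<0$. When the lead is $0$, a run of $d+1$ honest blocks produces the base state. So the number $\tau$ of further phases until the base state has expectation at most some $C_0(\alpha,d)$.

By that time all present blocks of $i$ have been paid or discarded. His later blocks contribute at most $pC_0$, by Wald's identity. There are at most $\tau+1$ payments. Finally, $g_i\le p_i/\beta\le2p$, because every honest block raises the frontier. We may take $C=3C_0+2$. ∎

From any state, the same walk bounds $\tau$ by an integrable variable that does not depend on the strategies. Values are therefore continuous in the product topology on stationary profiles, and an equilibrium exists by the Kakutani–Fan–Glicksberg theorem.

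*Proof of Theorem 6.* Choose $\varepsilon>0$ so that $(d+4)\varepsilon<1/14$ and so that the two sides of (5) differ by more than $4\varepsilon$ for $1\le L\le d$. Choose $M$ so that $M$ phases contain fewer than $d$ honest blocks with probability at most $\varepsilon/2$. Put $K_j=d+1+j(M+1)$. Take $p_0$ with

$$Cp_0\le\varepsilon,\qquad MK_{d^2+1}\,p_0\le\varepsilon/2 .$$

Fix an equilibrium. Call a rational miner *fresh* if he owns no unpaid live block. Call a history *regular* if (2) holds at its end. Phases won by honest or fresh miners preserve regularity. By Lemma 5, at a regular history a fresh winner maximizes the probability that his block is paid to within $2\varepsilon$.

Consider the attacks of level at least $1$ that fresh miners use at regular histories with at most $K$ live blocks. Let $A(K)$ be the lexicographically largest pair (level, age) among them, with $A(K)=(0,0)$ if there are none. The function $A$ is nondecreasing and takes at most $d^2+1$ values. So for some $j\le d^2$,

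$$A(K_j)=A(K_{j+1})=(L,m).$$

We claim that at every regular history with at most $K_j$ live blocks, the three bounds of Lemma 4 hold up to an error $\varepsilon$ for a new block on a released parent. Here an attack is extreme if its pair is $(L,m)$.

To see this, run the supermartingales of that proof for $M$ phases, and freeze them if a rational miner who is not fresh wins. Freezing preserves the supermartingale property, since $\Phi_\ell(D,s)\le B$ in Lemma 3. Until then all histories are regular and have at most $K_{j+1}$ live blocks, so all attacks obey the restrictions used in Lemma 4. Freezing has probability at most $MK_{j+1}p\le\varepsilon/2$. The new block is paid or discarded once $d$ more honest blocks have appeared, which fails to happen within $M$ phases with probability at most $\varepsilon/2$. This proves the claim.

If $L\ge1$, a fresh miner uses an extreme attack at such a history. By (a) and (b), the two sides of (5) then differ by at most $4\varepsilon$, a contradiction. So $L=0$.

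Now consider a history in which everyone has followed Frontier. It is regular, has $s=0$, and has at most $K_0$ live blocks. By (a) and (c), and since $4\varepsilon<1/14$, a fresh winner follows Frontier there.

Finally, let the winner at such a history be any rational miner, with $k\le d$ unpaid live blocks. If he follows Frontier, the tree remains a path while the winners are honest or fresh. All $k+1$ of his blocks are then paid with probability at least $1-\varepsilon$. If he does anything else, (c) bounds the expected number of them that are paid by $k+11/14+\varepsilon$. By Lemma 5, the value of Frontier is larger by at least

$$\frac3{14}-(d+4)\varepsilon>0 .$$

So he follows Frontier, and the theorem follows by induction on the phases. ∎
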